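\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{De}{\bf Definition}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{cor}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{expl}{\bf Example}[section]
\newtheorem{assp}{\bf Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A sharp pathwise Razumikhin theorem for the nonlinear McKean-Vlasov SFDEs with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard Razumikhin theorems for stochastic functional differential equations (SFDEs) compare expectations of a Lyapunov function $V$. This paper establishes a Razumikhin theorem that compares the values of $V$ along a path, and finds its optimal rate, for McKean-Vlasov SFDEs with common noise and delay $\tau$. Suppose that the drift of $V$ is at most $-\lambda V$ and its diffusion coefficient has norm at most $\sigma V$ whenever $V$ has stayed below $\alpha$ times its present value over the delay interval. We bound $\E V$ by a multiple of $e^{-\kappa t}$, where $\kappa=\kappa(\lambda,\alpha,\sigma,\tau)$ is given by a truncated variation of Brownian motion with drift. For no value of the four parameters can this rate be improved. It equals the classical rate $\min\{\lambda,\log(\alpha)/\tau\}$ when $\sigma=0$, and it changes sign at a finite delay when $\sigma>0$. Under the corresponding drift conditions, we also obtain the optimal rates for all positive moments and for the almost sure exponent. With two further bounds on the idiosyncratic noise, Lyapunov functions of the measure give a rate for particle systems of fixed size. Finally, we prove that the Razumikhin condition in expectation is equivalent to a linear inequality with a deterministic delay measure. An example shows that the pathwise theorem can apply when no Lyapunov function meets that condition.
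\end{abstract}

\section{Introduction}
This paper determines the decay rate that Razumikhin's condition guarantees for a stochastic system when it is imposed path by path. The question comes from the stability theory of McKean-Vlasov stochastic functional differential equations (MV-SFDEs) with common noise. To our knowledge, its answer is new for ordinary SFDEs as well.

A large population exposed to a shared random environment is described by its conditional distribution given that environment \cite{CD}. If the individuals react to the past, one is led to the equation
\begin{equation}\label{eq}
\dd X(t)=f(X_t,\rho_t)\dd t+g(X_t,\rho_t)\dd B_t+g^0(X_t,\rho_t)\dd B^0_t,\qquad t\ge0.
\end{equation}
Here $X_t=\{X(t+\theta):-\tau\le\theta\le0\}$, and $\rho_t=\mathcal L^1(X_t)$ is the distribution of $X_t$ given the common noise. For coefficients that depend on $\rho_t$ through $\mu_t=\mathcal L^1(X(t))$, Chen, Li and Yuan \cite{CLY} proved well-posedness, conditional propagation of chaos and a Razumikhin theorem.

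In the deterministic theory \cite{R,HV}, one asks for $\dot V\le-\lambda V$ only at those times at which
\begin{equation}\label{premise}
V(t+\theta)<\alpha V(t),\qquad -\tau\le\theta\le0,
\end{equation}
where $\alpha>1$. Then $V$ decays at the rate $\min\{\lambda,\log(\alpha)/\tau\}$. Mao \cite{M} obtained the same rate for SFDEs by replacing $V$ with $\E V$. This form of the condition underlies the later theory, for instance \cite{WMK,ZL} and \cite[Theorem 5.1]{CLY}.

Taking expectations changes the nature of the condition. It must now be checked on all random segments, and random segments can be mixed. We show that this makes it equivalent to a linear inequality in which the past is weighted by a deterministic measure. The freedom to look back by an amount that depends on the trajectory, which is a main attraction of Razumikhin's method, is lost. Common noise makes the alternative particularly natural. The population average $\E^1V$ is a random process, and it is this process that can be observed and compared with its own past.

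We therefore return to \eqref{premise}. The difficulty is that nothing is assumed while \eqref{premise} fails. The drift may then hold $V$ at the fraction $1/\alpha$ of its recent maximum, from where the noise can lift it to a new maximum. The available tools do not identify the cost of this effect. Stochastic Gronwall inequalities with a supremum \cite{RS,Ge,HN} control growth on bounded intervals. Decay estimates under supremum-norm conditions are known when the dissipation is large enough \cite[Appendix B]{KS}. Pathwise stability of delay equations has also been studied by rough path methods \cite{GR}.

Our approach turns the Razumikhin argument into a variational problem. While \eqref{premise} holds, the increments of $\log V$ are bounded by those of a path $\xi$ with negative drift. We show that the worst that can happen at the other times is the deletion of increments of $\xi$ over intervals of length at most $\tau$, at the price $\log\alpha$ for each. The best choice of intervals defines a version of the truncated variation of {\L}ochowski \cite{L,LM}, with a bound on the lengths. This functional is convex and is additive up to a bounded error. Convexity makes Brownian motion the extremal noise, and approximate additivity produces the rate $\kappa_p$ in \eqref{rate}.

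The main results are the following.
\begin{itemize}
\item Under a drift bound and a noise bound, both imposed only where \eqref{premise} holds, $\E V^p$ is bounded by a multiple of $e^{-p\kappa_pt}$. The case $p=0$ bounds the almost sure exponent (Theorem \ref{main}). The function $V$ may depend on the state, the measure, or both.
\item The rate $\kappa_p$ is optimal for all values of the parameters, already among scalar equations with globally Lipschitz coefficients (Theorem \ref{opt}). For $\sigma>0$ it changes sign at a critical delay, which we locate up to an absolute factor when the noise is small (Theorem \ref{crit}). Without the noise bound, stability can fail at any delay (Corollary \ref{false}).
\item For Lyapunov functions of the measure that satisfy two further bounds, the same rate function governs the system of $N$ particles at fixed $N$ (Theorem \ref{part}).
\item The condition in expectation of \cite{M,CLY} is equivalent to a linear inequality (Theorem \ref{dual}). It fails for every Lyapunov function of \cite{CLY} when the memory of a scalar equation consists of a drift term $b\|X_t\|$ with $b>0$ (Corollary \ref{none}).
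\end{itemize}

Section \ref{S2} fixes the notation and constructs the rate. Section \ref{S3} proves the pathwise theorem, and Section \ref{S4} treats its optimality and the critical delay. Particle systems are studied in Section \ref{S5} and the condition in expectation in Section \ref{S6}. Section \ref{S7} contains an example, and Section \ref{S8} the conclusions.

\section{Preliminaries}\label{S2}
We work in the setting of \cite{CLY}. The filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ is the completed product of two filtered spaces $\Omega^0$ and $\Omega^1$, which carry the $d$-dimensional Brownian motions $B^0$ and $B$. For a random variable $Y$, $\mathcal L^1(Y)(\omega^0)$ is the law of $Y(\omega^0,\cdot)$, and $\E^1$ is the expectation on $\Omega^1$. Let $C=C([-\tau,0];\R^d)$ with the supremum norm $\|\cdot\|$. We write $\mathcal P_q$ for the probability measures with finite $q$th moment and $\mathbb W_q$ for the Wasserstein distance. For $\rho\in\mathcal P_2(C)$, let $\rho^\theta$ be its image under $\phi\mapsto\phi(\theta)$. Thus $\rho_t^\theta=\mu_{t+\theta}$. The transpose of a matrix $A$ is $A'$, and gradients are row vectors.

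The coefficients $f,g,g^0$ are Borel functions on $C\times\mathcal P_2(C)$, with values in $\R^d$, $\R^{d\times d}$ and $\R^{d\times d}$.

\begin{De}\rm
A solution with $\mathcal F_0^1$-measurable initial data $X_0=\varsigma$ is a continuous adapted process that satisfies \eqref{eq} and, for every $T>0$,
$$\E\sup_{-\tau\le t\le T}|X(t)|^2+\E\int_0^T\big(|f|^2+|g|^4+|g^0|^4\big)(X_t,\rho_t)\dd t<\infty.$$
\end{De}
Under Assumptions 1--3 of \cite{CLY}, a unique solution exists when $\varsigma$ has enough moments; see Theorem 3.1 and the proof of Lemma 5.1 there. Our estimates hold for any solution and do not use those assumptions.

Let $\tilde C^{2,2,1}$ be the class of nonnegative continuous functions $V(x,\mu,t)$ of \cite[Definition 2.3]{CLY}. They are twice differentiable in $(x,\mu)$, in the sense of Lions for $\mu$, and once in $t$. The derivatives are continuous, and those involving $\mu$ are square integrable with respect to $\mu$, uniformly on compact sets. Let $\mathcal R$ be the set of $\rho\in\mathcal P_2(C)$ for which $(|f|^2+|g|^4+|g^0|^4)(\cdot,\rho)$ is $\rho$-integrable. Put $\Sigma=gg'+g^0(g^0)'$. For $\phi\in C$ and $\rho\in\mathcal R$ define
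\begin{align*}
LV(\phi,\rho,t)&=\partial_tV+\partial_xVf_\phi+\tfrac12\tr(\partial_{xx}V\,\Sigma_\phi)
+\int\tr\big(\partial_x\partial_\mu V(\psi(0))g^0_\phi(g^0_\psi)'\big)\rho(\dd\psi)\\
&\quad+\int\Big[\partial_\mu V(\psi(0))f_\psi+\tfrac12\tr\big(\partial_y\partial_\mu V(\psi(0))\Sigma_\psi\big)\Big]\rho(\dd\psi)\\
&\quad+\tfrac12\iint\tr\big(\partial^2_\mu V(\psi(0),\chi(0))g^0_\psi(g^0_\chi)'\big)\rho(\dd\psi)\rho(\dd\chi),\\
HV(\phi,\rho,t)&=\Big(\partial_xVg_\phi,\ \ \partial_xVg^0_\phi+\int\partial_\mu V(\psi(0))g^0_\psi\,\rho(\dd\psi)\Big).
\end{align*}
Here $f_\psi=f(\psi,\rho)$, and likewise for the other coefficients. The derivatives of $V$ are taken at $(\phi(0),\rho^0,t)$. Along a solution, $\rho_t\in\mathcal R$ for almost all $(t,\omega)$, and the It\^o formula \cite[Vol-II, Theorem 4.17]{CD} states that
\begin{equation}\label{ito}
\dd V(X(t),\mu_t,t)=LV(X_t,\rho_t,t)\dd t+HV(X_t,\rho_t,t)\,\dd(B_t,B_t^0).
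\end{equation}
In some statements we require, as in \cite{CLY}, that
\begin{equation}\label{bounds}
c_1|x|^q+c_2\mathbb W_q^q(\mu,\delta_0)\le V(x,\mu,t)\le c_3|x|^q+c_4\mathbb W_q^q(\mu,\delta_0)
\end{equation}
for all $x$, $t$ and $\mu\in\mathcal P_q(\R^d)$. We only need $q\ge2$, $c_i\ge0$ and $c_1+c_2>0$.

We next introduce the functional that determines the rate.

\begin{De}\rm
Let $h>0$, let $\xi:[0,\infty)\to\R$ be continuous, and let $0\le s\le t$. A \emph{skip family} in $[s,t]$ is a finite, possibly empty, family $\pi$ of intervals $[s_i,t_i]\subset[s,t]$ with disjoint interiors and $0<t_i-s_i\le\tau$. Its members are called skips. Set
$$G^\pi(\xi)=\xi(t)-\xi(s)-\sum_i\big(\xi(t_i)-\xi(s_i)+h\big),\qquad G^{h,\tau}_{s,t}(\xi)=\sup_\pi G^\pi(\xi).$$
We allow $\tau=\infty$ in this definition, and omit $h,\tau,\xi$ when they are clear.
\end{De}
Shrinking the skips slightly shows that the supremum can be taken over a fixed countable set of families. Hence $G_{s,t}$ is a measurable function of the increments of $\xi$ on $[s,t]$. For $\tau=\infty$, the quantity $G_{s,t}-\xi(t)+\xi(s)$ is the downward truncated variation of \cite{LM}.

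\begin{lem}\label{basic}
The following properties hold.
\begin{itemize}
\item[\rm(i)] $G_{r,s}+G_{s,t}\le G_{r,t}\le G_{r,s}+G_{s,t}+h$ for $r\le s\le t$.
\item[\rm(ii)] $G_{s,t}\ge\xi(t)-\xi(s)$ and $G_{s,t}\ge-h\lceil(t-s)/\tau\rceil$, the latter for $\tau<\infty$.
\item[\rm(iii)] $G_{s,t}$ is finite and continuous in $(s,t)$.
\item[\rm(iv)] Suppose that $Y-\xi$ is nondecreasing on $[s,t]$, and that the increment of $Y$ over every subinterval of length at most $\tau$ is at least $-h$. Then $G_{s,t}\le Y(t)-Y(s)$.
\end{itemize}
\end{lem}
{\bf Proof.}
Joining two families gives the first inequality in (i). For the second, split the skip that has $s$ in its interior, if there is one. For (ii), skip nothing or skip everything.

If the oscillation of $\xi$ on $[s,t]$ is at most $h$, no skip is profitable and $G_{s,t}=\xi(t)-\xi(s)$. Finiteness therefore follows from (i). Put $D_{s,t}=G_{s,t}-\xi(t)+\xi(s)$, and suppose that $\xi$ has oscillation $w\le h$ on $[t,u]$. Discarding the skips contained in $[t,u]$ and shortening the one that crosses $t$ gives $D_{s,t}\le D_{s,u}\le D_{s,t}+w$. The same argument applies at the left endpoint, which proves (iii).

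For (iv), add the increments of $Y$ over the skips and over the remaining intervals. \qed

Throughout, $W$ is a scalar Brownian motion. For a real random variable $Y$ write
$$[Y]_r=\frac1r\log\E e^{rY}\quad(r>0),\qquad [Y]_0=\E Y.$$
This quantity is nondecreasing in $Y$ and in $r$, and is additive over independent summands. The next estimate uses the known connection between truncated variation and two-sided reflection; compare \cite{LM}.

\begin{lem}\label{reflect}
Let $\sigma,k>0$, $0<r<\nu$ and $\zeta(t)=\sigma W_t-\sigma^2\nu t/2$. There is a constant $K$, independent of $t$, such that
$$[G_{0,t}^{k,\infty}(\zeta)]_r\le K+\frac{\sigma^2\nu^2\,t}{2(\nu-r)(e^{\nu k}-1)}.$$
\end{lem}
{\bf Proof.}
The two-sided Skorokhod problem \cite[Chapter 2]{Har} provides continuous adapted nondecreasing processes $S,R$, starting from zero, such that $D=S-R-\zeta$ stays in $[0,k]$. The process $S$ grows only when $D=0$, and $R$ grows only when $D=k$. Lemma \ref{basic}(iv), applied to $Y=\zeta+R=S-D$, gives $G^{k,\infty}_{0,t}(\zeta)\le S(t)$.

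Let $\epsilon=e^{-\nu k}$ and
$$F(x)=(1-\epsilon)\frac\nu r-1+e^{-\nu x}+\epsilon\nu x,\qquad 0\le x\le k.$$
Direct computation shows that
$$F'(k)=0,\qquad rF(0)+F'(0)=0,\qquad F''+\nu F'=\epsilon\nu^2,\qquad F\ge\frac{(1-\epsilon)(\nu-r)}r>0.$$
In the It\^o formula for $e^{rS}F(D)$ the terms in $\dd S$ and $\dd R$ therefore vanish, and the drift is $\sigma^2\epsilon\nu^2e^{rS}/2$. Hence $e^{rS(t)-\Lambda t}F(D(t))$ is a positive supermartingale for
$$\Lambda=\frac{r\sigma^2\nu^2\epsilon}{2(1-\epsilon)(\nu-r)}.$$
It follows that $\E e^{rS(t)}\le e^{\Lambda t}F(0)/\min F$, as required. \qed

Given $p\ge0$, $\lambda>0$, $\alpha>1$, $\sigma\ge0$ and $0<\tau<\infty$, we put from now on
\begin{equation}\label{param}
h=\log\alpha,\qquad \ell=\lambda+\frac{p\sigma^2}2,\qquad\bar\xi(t)=\sigma W_t-\ell t.
\end{equation}

\begin{lem}\label{ratelem}
The limit
\begin{equation}\label{rate}
\kappa_p=\kappa_p(\lambda,\alpha,\sigma,\tau):=-\lim_{t\to\infty}\frac1t\big[G^{h,\tau}_{0,t}(\bar\xi)\big]_p
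\end{equation}
exists in $\R$, and for all $t\ge0$,
\begin{equation}\label{two}
-\kappa_pt-h\le[G_{0,t}(\bar\xi)]_p\le-\kappa_pt.
\end{equation}
Moreover $\kappa_p\le\min\{\lambda,h/\tau\}$, with equality if $\sigma=0$.
\end{lem}
{\bf Proof.}
Let $\varphi(t)=[G_{0,t}(\bar\xi)]_p$. If $\sigma=0$, then $\varphi(t)=\max_{n\ge0}\{-\lambda(t-n\tau)_+-nh\}$, which gives the stated value of the limit. If $\sigma>0$, apply Lemma \ref{reflect} with $\nu=2\ell/\sigma^2>p$. It shows that $[G_{0,t}(\bar\xi)]_r$ is locally bounded above in $t$ for $0\le r<\nu$. In both cases Lemma \ref{basic}(ii) gives $\varphi(t)\ge\max\{-\lambda t,-h\lceil t/\tau\rceil\}$.

By Lemma \ref{basic}(i) and the independence of increments, $\varphi$ is superadditive and $\varphi+h$ is subadditive. Therefore $\varphi(t)/t$ converges to $\sup_{t>0}\varphi(t)/t=\inf_{t>0}(\varphi(t)+h)/t$. All assertions follow. \qed

By \eqref{two}, a single expectation over a Brownian path of length $t$ determines $\kappa_p$ to within $h/t$.

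\section{The pathwise Razumikhin theorem}\label{S3}
The assumption of this section involves no random segments.

\begin{assp}\label{A}\rm
There are $V\in\tilde C^{2,2,1}$ and constants $p\ge0$, $\lambda>0$, $\alpha>1$, $\sigma\ge0$ with the following property. Whenever $t\ge0$, $\phi\in C$ and $\rho\in\mathcal R$ satisfy
\begin{equation}\label{R}
V(\phi(\theta),\rho^\theta,t+\theta)<\alpha V(\phi(0),\rho^0,t),\qquad-\tau\le\theta\le0,
\end{equation}
we have, with $V=V(\phi(0),\rho^0,t)$,
\begin{align}
|HV(\phi,\rho,t)|&\le\sigma V,\label{noise}\\
LV(\phi,\rho,t)+\frac{p-1}2\,\frac{|HV(\phi,\rho,t)|^2}V&\le-\lambda V.\label{drift}
\end{align}
\end{assp}
Taking $\theta=0$ in \eqref{R} shows that $V>0$ in \eqref{drift}. For $p=1$, \eqref{drift} is the familiar inequality $LV\le-\lambda V$. For $p=0$, it says that the drift of $\log V$ is at most $-\lambda$, so that the noise can contribute to stability.

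\begin{thm}\label{main}
Let $X$ be a solution of \eqref{eq}. Put $Z(t)=V(X(t),\mu_t,t)$ and $Z^*=\max_{[-\tau,0]}Z$.
\begin{itemize}
\item[\rm(i)] If {\rm Assumption \ref{A}} holds with $p>0$, then
$$\E Z^p(t)\le e^{-p\kappa_pt}\,\E(Z^*)^p,\qquad t\ge0.$$
\item[\rm(ii)] If {\rm Assumption \ref{A}} holds with $p\ge0$, then
$$\limsup_{t\to\infty}\frac1t\log Z(t)\le-\kappa_p\quad\text{a.s.}$$
\item[\rm(iii)] Let {\rm Assumption \ref{A}} hold with $p=1$ and with the term $\beta\int V(y,\rho^0,t)\rho^0(\dd y)$, $\beta\ge0$, added to the right side of \eqref{drift}. If $V$ satisfies \eqref{bounds} and $\E\sup_{[-\tau,T]}|X|^q<\infty$ for all $T$, then
$$\E|X(t)|^q\le\frac{c_3+c_4}{c_1+c_2}\,\E\|\varsigma\|^q\,e^{-(\kappa_1-\beta)t},\qquad t\ge0.$$
\end{itemize}
\end{thm}

The proof needs three lemmas. The first is deterministic and carries out the Razumikhin argument relative to an arbitrary continuous path.

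\begin{lem}\label{det}
Let $z:[-\tau,\infty)\to[0,\infty)$ and $\xi:[0,\infty)\to\R$ be continuous, and let $u\ge0$ be locally integrable. Put $z^*=\max_{[-\tau,0]}z$ and
$$O=\Big\{t>0:\max_{[t-\tau,t]}z<\alpha z(t)\Big\}.$$
Suppose that $e^{-\xi(t)}z(t)-\int_0^te^{-\xi(s)}u(s)\dd s$ is nonincreasing on every interval contained in $O$. Then
\begin{equation}\label{var}
z(t)\le z^*e^{G_{0,t}(\xi)}+\int_0^tu(s)e^{G_{s,t}(\xi)}\dd s,\qquad t\ge0.
\end{equation}
\end{lem}
{\bf Proof.}
Fix $\epsilon>0$. Let $\bar z(t)$ be the right side of \eqref{var} with $z^*+\epsilon$ in place of $z^*$, and let $\bar z=z^*+\epsilon$ on $[-\tau,0]$. By Lemma \ref{basic}(i) and (iii), $\bar z$ is positive and continuous, and
$$\bar z(t)\ge e^{G_{s,t}}\bar z(s)+\int_s^tu(r)e^{G_{r,t}}\dd r,\qquad0\le s\le t.$$
Lemma \ref{basic}(ii) now has two consequences. First, $\bar z(s)\le\alpha\bar z(t)$ whenever $t\ge0$ and $t-\tau\le s\le t$. Second, $e^{-\xi(t)}\bar z(t)-\int_0^te^{-\xi(s)}u(s)\dd s$ is nondecreasing. Hence $e^{-\xi}(z-\bar z)$ is nonincreasing on every interval in $O$.

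Suppose that $z$ meets $\bar z$, and let $t_0>0$ be the first time it does so. For $t_0-\tau\le s<t_0$ we have $z(s)<\bar z(s)\le\alpha z(t_0)$. Also $z(t_0)<\alpha z(t_0)$, since $z(t_0)>0$. Thus $t_0$ belongs to the open set $O$. This is impossible, because $e^{-\xi}(z-\bar z)$ is negative before $t_0$ and vanishes at $t_0$. Hence $z<\bar z$ everywhere, and we let $\epsilon\downarrow0$. \qed

The second lemma shows that constant maximal volatility is the worst case. Completing a martingale to a Brownian motion is a classical device for such convex comparisons; see Hajek \cite{Haj}.

\begin{lem}\label{convex}
Let $M$ be a continuous local martingale with $M_0=0$ and $\dd\langle M\rangle_t=v_t^2\dd t$, where $v$ is progressive and $0\le v\le\sigma$. Put $\xi(t)=M_t-\frac p2\langle M\rangle_t-\lambda t$. If $r>0$ and $r\ge p$, then
$$\E\big[e^{rG_{s,t}(\xi)}\,\big|\,\mathcal F_s\big]\le\E e^{rG_{0,t-s}(\bar\xi)},\qquad0\le s\le t.$$
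\end{lem}
{\bf Proof.}
We may assume $\sigma>0$. Enlarge the space by a Brownian motion $\tilde W$ independent of $\mathcal F$, and let $\tilde M_t=\int_0^t(\sigma^2-v_s^2)^{1/2}\dd\tilde W_s$. By L\'evy's theorem, $W=(M+\tilde M)/\sigma$ is a Brownian motion in the enlarged filtration. For this $W$,
$$\bar\xi=\xi+\tilde M-\frac p2\langle\tilde M\rangle.$$
Fix a deterministic skip family $\pi$ in $[s,t]$. Let $w$ be the integral of $\sigma^2-v^2$ over the part of $[s,t]$ that is not skipped. Conditionally on $\mathcal F$, the difference $G^\pi(\bar\xi)-G^\pi(\xi)$ is Gaussian with mean $-pw/2$ and variance $w$. Therefore
$$\E\big[e^{rG_{s,t}(\bar\xi)}\,\big|\,\mathcal F\big]\ge\E\big[e^{rG^\pi(\bar\xi)}\,\big|\,\mathcal F\big]=e^{rG^\pi(\xi)}e^{r(r-p)w/2}\ge e^{rG^\pi(\xi)}.$$
Take the supremum over countably many $\pi$, and then condition on $\mathcal F_s$. The assertion follows because the increments of $W$ after time $s$ are independent of $\mathcal F_s$. \qed

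\begin{lem}\label{abs}
Let $Z\ge0$ be a continuous adapted process on $[-\tau,\infty)$, $\mathcal F_0$-measurable on $[-\tau,0]$. Suppose that $\dd Z=A\,\dd t+\Theta\,\dd\mathbf B$ for $t\ge0$, where $\mathbf B$ is a Brownian motion of any finite dimension. Let $u\ge0$ be progressive with locally integrable paths, and let $O$ be the set of Lemma \ref{det} for $z=Z$. Assume that, for almost all $(t,\omega)$ with $t\in O$,
$$|\Theta|\le\sigma Z,\qquad A+\frac{p-1}2\frac{|\Theta|^2}Z\le-\lambda Z+u.$$
If $u=0$, the estimates {\rm(i)} (for $p>0$) and {\rm(ii)} of Theorem \ref{main} hold for $Z$. If $p=1$, then
\begin{equation}\label{forced}
\E Z(t)\le e^{-\kappa_1t}\E Z^*+\int_0^te^{-\kappa_1(t-s)}\E u(s)\dd s.
\end{equation}
\end{lem}
{\bf Proof.}
Let $M_t=\int_0^t\mathbf 1_OZ^{-1}\Theta\,\dd\mathbf B$, the integrand being zero outside $O$, and define $\xi$ as in Lemma \ref{convex}. The product rule gives
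$$\dd(e^{-\xi}Z)=e^{-\xi}\Big(A+\lambda Z+\frac{p-1}2\mathbf 1_O\frac{|\Theta|^2}Z\Big)\dd t+e^{-\xi}\mathbf 1_{O^c}\Theta\,\dd\mathbf B.$$
Almost surely, a continuous local martingale is constant on every interval on which its quadratic variation is constant \cite[Proposition IV.1.13]{RY}. So the stochastic integral is constant on every interval in $O$. Hence almost every path satisfies the hypothesis of Lemma \ref{det}, and \eqref{var} holds with $z=Z$.

For $p>0$, Lemma \ref{convex} and \eqref{two} yield
$$\E\big[e^{pG_{s,t}(\xi)}\,\big|\,\mathcal F_s\big]\le e^{-p\kappa_p(t-s)}.$$
Since $Z^*$ is $\mathcal F_0$-measurable and $u(s)$ is $\mathcal F_s$-measurable, (i) and \eqref{forced} follow from \eqref{var}.

For (ii), take $r=p$ if $p>0$. If $p=0$, take $r>0$ so small that $[G_{0,t}(\bar\xi)]_r$ is finite for all $t$. Fix $T>0$. By Lemmas \ref{convex} and \ref{basic}(i),
$$[G_{0,nT}(\xi)]_r\le n\big([G_{0,T}(\bar\xi)]_r+h\big).$$
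By Lemma \ref{basic}(i) and (ii), $G_{0,t}(\xi)\le G_{0,nT}(\xi)+h\lceil T/\tau\rceil$ for $(n-1)T\le t\le nT$. The Markov inequality and the Borel-Cantelli lemma thus give
$$\limsup_{t\to\infty}\frac{G_{0,t}(\xi)}t\le\frac{[G_{0,T}(\bar\xi)]_r+h}T\quad\text{a.s.}$$
If $p=0$, let $r\downarrow0$. In either case let $T\to\infty$, and use \eqref{var} once more. \qed

{\bf Proof of Theorem \ref{main}.}
By \eqref{ito}, $Z$ has the form required in Lemma \ref{abs}, with $A=LV(X_t,\rho_t,t)$ and $\Theta=HV(X_t,\rho_t,t)$. For $t\in O$, the triple $(X_t,\rho_t,t)$ satisfies \eqref{R}. This proves (i) and (ii).

For (iii), apply \eqref{forced} with $u=\beta\E^1Z$. The function $e^{\kappa_1t}\E Z(t)$ is locally bounded by \eqref{bounds}, so the Gronwall inequality gives $\E Z(t)\le e^{-(\kappa_1-\beta)t}\E Z^*$. Finally, \eqref{bounds} implies $\E Z(t)\ge(c_1+c_2)\E|X(t)|^q$ and $\E Z^*\le(c_3+c_4)\E\|\varsigma\|^q$. \qed

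\begin{remark}\rm
If neither $V$ nor the coefficients depend on the measure, Theorem \ref{main} is a result on ordinary SFDEs. At the other extreme, let $V$ be independent of $x$. For $V=\int|y|^2\mu(\dd y)$, say, \eqref{R} compares conditional second moments. The first component of $HV$ then vanishes, so only the common noise enters \eqref{noise}. If $g^0=0$, one may take $\sigma=0$ and recover the rate $\min\{\lambda,\log(\alpha)/\tau\}$.
\end{remark}

\section{The optimality and the critical delay}\label{S4}
This section shows that $\kappa_p$ cannot be improved, and then studies its sign. Fix $p\ge0$, $\lambda>0$, $\alpha>1$, $\sigma\ge0$ and $\tau>0$. For $n\ge1$ consider the scalar equation
\begin{equation}\label{ext}
\dd X(t)=\Big(-aX(t)+n\big(\alpha^{-1/2}\|X_t\|-|X(t)|\big)_+\Big)\dd t+\frac\sigma2X(t)\dd B^0_t,\qquad X_0\equiv1,
\end{equation}
where $2a=\lambda+(2p-1)\sigma^2/4$. Its coefficients are globally Lipschitz and vanish at zero. For $V=x^2$, the term containing $n$ vanishes under \eqref{R}. Thus Assumption \ref{A} holds for every $n$, with equality in \eqref{noise} and \eqref{drift}.

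\begin{thm}\label{opt}
Let $\epsilon>0$. For all sufficiently large $n$, the solution of \eqref{ext} satisfies
\begin{align}
\liminf_{t\to\infty}\frac1{pt}\log\E|X(t)|^{2p}&\ge-\kappa_p(\lambda,\alpha,\sigma,\tau)-\epsilon\qquad\text{if }p>0,\label{low1}\\
\liminf_{t\to\infty}\frac1t\log|X(t)|^2&\ge-\kappa_0(\ell,\alpha,\sigma,\tau)-\epsilon\qquad\text{a.s.}\label{low2}
\end{align}
Consequently, the rate in Theorem \ref{main}{\rm(i)} is optimal for every $p>0$, and the rate in Theorem \ref{main}{\rm(ii)} is optimal for $p=0$.
\end{thm}
{\bf Proof.}
Variation of constants shows that $X>0$. Let $Y=\log X^2$ and $Y^*(t)=\max_{[t-\tau,t]}Y$, and take $W=B^0$ in \eqref{param}. Since $2a+\sigma^2/4=\ell$, the It\^o formula gives
\begin{equation}\label{push}
\frac{\dd}{\dd t}(Y-\bar\xi)=2n\big(e^{(Y^*-h-Y)/2}-1\big)_+\ge n(Y^*-h-Y)_+\ge0.
\end{equation}
Fix $T>0$. Let $w_k$ be the modulus of continuity of $\bar\xi$ on $I_k=[kT,(k+1)T]$, and put
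$$\delta=n^{-1/2},\qquad h_{n,k}=h+w_k(\delta)+\delta w_k(T).$$
We claim that
\begin{equation}\label{drop}
Y(t)-Y(s)\ge-h_{n,k}\qquad\text{for }s,t\in I_k,\quad0\le t-s\le\tau.
\end{equation}
If $t-s\le\delta$, this is immediate from \eqref{push}. Otherwise put $x=Y(s)-Y(t)-h-w_k(\delta)$; we may assume $x>0$. For $r\in[t-\delta,t]$ we have $Y^*(r)\ge Y(s)$ and $Y(r)\le Y(t)+w_k(\delta)$. Hence $Y^*(r)-h-Y(r)\ge x$. Integrating \eqref{push} over $[s,t]$, we obtain
$$0>Y(t)-Y(s)\ge-w_k(T)+n\delta x.$$
So $x\le\delta w_k(T)$, which proves \eqref{drop}.

Let $\Gamma_{n,k}=G^{h_{n,k},\tau}_{kT,(k+1)T}(\bar\xi)$. By \eqref{push}, \eqref{drop} and Lemma \ref{basic}(iv),
$$Y(t)\ge\sum_{j<k}\Gamma_{n,j}+\bar\xi(t)-\bar\xi(kT),\qquad t\in I_k.$$
The summands on the right are independent, and the $\Gamma_{n,j}$ are identically distributed with $\bar\xi(T)\le\Gamma_{n,0}\le G_{0,T}(\bar\xi)$. Also $w_k(T)/k\to0$ a.s. By additivity of $[\cdot]_p$ and the law of large numbers,
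$$\liminf_{t\to\infty}\frac{[Y(t)]_p}t\ge\frac{[\Gamma_{n,0}]_p}T,\qquad\liminf_{t\to\infty}\frac{Y(t)}t\ge\frac{\E\Gamma_{n,0}}T\quad\text{a.s.}$$
As $n\to\infty$, $h_{n,0}$ decreases to $h$, so $\Gamma_{n,0}$ increases to $G_{0,T}(\bar\xi)$. By monotone convergence and \eqref{two}, the limits of the two lower bounds are at least $-\kappa_p-h/T$ and $-\kappa_0(\ell,\alpha,\sigma,\tau)-h/T$. It remains to choose $T>h/\epsilon$. For the last assertion, note that $\ell=\lambda$ when $p=0$. \qed

We now give explicit estimates of the optimal rate.

\begin{thm}\label{crit}
Let $\sigma>0$, and put
$$\nu=\frac{2\ell}{\sigma^2}=p+\frac{2\lambda}{\sigma^2},\qquad\hat\tau=\frac{\alpha^\nu}{\ell\nu}.$$
\begin{itemize}
\item[\rm(i)] For $0\le\gamma<\min\{\lambda,h/\tau\}$,
\begin{equation}\label{explicit}
\kappa_p\ge\gamma-\frac{(\ell-\gamma)^2}{(\lambda-\gamma)\big((\alpha e^{-\gamma\tau})^{2(\ell-\gamma)/\sigma^2}-1\big)}.
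\end{equation}
In particular, $\kappa_p\to\min\{\lambda,h/\tau\}$ as $\sigma\to0$.
\item[\rm(ii)] The rate $\kappa_p$ is strictly decreasing in $\tau$. There is $\tau_p^*\in(0,2e\hat\tau]$ such that $\kappa_p>0$ for $\tau<\tau_p^*$ and $\kappa_p<0$ for $\tau>\tau_p^*$.
\item[\rm(iii)] If $p\sigma^2\le2\lambda$ and $\nu\log\alpha\ge6$, then $\hat\tau/8\le\tau_p^*\le2e\hat\tau$.
\end{itemize}
\end{thm}
{\bf Proof.}
\underline{Step 1: the lower bound.} Let $\zeta(t)=\bar\xi(t)+\gamma t$. Every skip has length at most $\tau$, so
$$G^{h,\tau}_{0,t}(\bar\xi)\le G^{h-\gamma\tau,\infty}_{0,t}(\zeta)-\gamma t.$$
Apply Lemma \ref{reflect} with $2(\ell-\gamma)/\sigma^2$ in place of $\nu$. Take $r=p$ if $p>0$, and let $r\downarrow0$ after $t\to\infty$ if $p=0$. This gives \eqref{explicit}. Together with Lemma \ref{ratelem}, it proves (i).

\underline{Step 2: strict monotonicity.} Let $\tilde\tau>\tau$, and write $G$ and $\tilde G$ for the corresponding functionals of $\bar\xi$. Choose $\epsilon\in(0,h/2)$ small and then $T$ large so that
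$$2\epsilon-(h-2\epsilon)T/\tau+3h\le-h(T/\tilde\tau+1).$$
Call the block $[kT,(k+1)T]$ good if $|\bar\xi(kT+s)-\bar\xi(kT)+hs/\tau|\le\epsilon$ for $0\le s\le T$. This event has positive probability, since Wiener measure has full support.

A family of $j$ skips of length at most $\tau$ leaves at most $j+1$ intervals of the block, of total length at least $(T-j\tau)_+$. On a good block its value is therefore at most
$$-h(T/\tau-j)_++2\epsilon(j+1)-jh\le2\epsilon-(h-2\epsilon)T/\tau.$$
By Lemma \ref{basic}(ii), it follows that $\tilde G\ge G+3h$ on a good block. On every interval, $\tilde G\ge G$. Let $J$ be the number of good blocks in $[0,nT]$. Cutting at their endpoints, of which there are at most $2J$, and using Lemma \ref{basic}(i), we get
$$\tilde G_{0,nT}\ge G_{0,nT}+hJ.$$
Let $\mathbb Q$ be the probability with density proportional to $e^{pG_{0,nT}}$. Cutting at the two ends of a given block and using independence shows that this block is good with $\mathbb Q$-probability at least
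$$c=e^{-2ph}\,\frac{\E[e^{pG_{0,T}};\ [0,T]\text{ is good}]}{\E e^{pG_{0,T}}}>0.$$
The Jensen inequality gives
$$[\tilde G_{0,nT}]_p\ge[G_{0,nT}]_p+h\,\E_{\mathbb Q}J\ge[G_{0,nT}]_p+hcn.$$
Thus passing from $\tau$ to $\tilde\tau$ lowers $\kappa_p$ by at least $hc/T$.

\underline{Step 3: small delays.} Fix $t>h/\lambda$. By uniform continuity, $G_{0,t}(\bar\xi)$ decreases to $\bar\xi(t)$ as $\tau\downarrow0$. Dominated convergence gives $[G_{0,t}(\bar\xi)]_p\to-\lambda t$. By \eqref{two}, $\kappa_p>0$ for small $\tau$.

\underline{Step 4: large delays.} Divide $[0,n\tau/2]$ into $n$ blocks of length $\tau/2$. Let $R_j$ be the maximum of $\bar\xi(t)-\bar\xi(s)$ over $s\le t$ in the $j$th block. Keep a maximizing interval in each block and skip the rest. This takes at most $n+1$ skips, each of length at most $\tau$. Hence $G_{0,n\tau/2}(\bar\xi)\ge\sum_jR_j-(n+1)h$, and
$$\kappa_p\le\kappa_0(\ell,\alpha,\sigma,\tau)\le\frac2\tau(h-\E R_1).$$
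The variable $R_1$ is the maximum on $[0,\tau/2]$ of the reflected process $\bar\xi(t)-\min_{[0,t]}\bar\xi$. The function $F(x)=(e^{\nu x}-1-\nu x)/(\ell\nu)$ satisfies $F(0)=F'(0)=0$ and $\sigma^2F''/2-\ell F'=1$. By the It\^o formula, the reflected process reaches a level $x>0$ in mean time at most $F(x)$. Define $x_0$ by $e^{\nu x_0}=\ell\nu\tau/2$. The Markov inequality gives
$$\mathbb P(R_1<x)\le e^{\nu(x-x_0)}$$
for $x>0$, and this is trivial for $x\le0$. Integration over $x<x_0$ yields $\E R_1\ge x_0-1/\nu$. This exceeds $h$ when $\tau>2e\hat\tau$. Therefore
\begin{equation}\label{neg}
\kappa_p\le\kappa_0(\ell,\alpha,\sigma,\tau)<0\qquad\text{for }\tau>2e\hat\tau.
\end{equation}
Steps 2--4 prove (ii).

\underline{Step 5: proof of (iii).} Put $y=\nu h\ge6$, $\gamma=8\ell e^{-y}$ and $\tau=\hat\tau/8$. Then $\gamma\tau=1/\nu<h$ and $\gamma<\ell/2\le\lambda$. By \eqref{explicit}, $\kappa_p>0$ provided that
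$$e^{(1-\gamma/\ell)(y-1)}>1+\frac{(\ell-\gamma)^2}{\gamma(\lambda-\gamma)}.$$
The left side is at least $e^y\exp(-1-8ye^{-y})>e^y/3.1$. The right side is at most
$$\frac{\ell^2}{\gamma(\lambda-\gamma)}\le\frac{e^y}{4-64e^{-y}}<\frac{e^y}{3.8}.$$
This completes the proof. \qed

Thus Assumption \ref{A} forces exponential decay when $\tau<\tau_p^*$, and allows exponential growth when $\tau>\tau_p^*$. Both statements refer to the $p$th moment of $V$ if $p>0$, and to its sample paths if $p=0$. The noise bound cannot be dropped, however small the delay is.

\begin{cor}\label{false}
For any $\lambda>0$, $\alpha>1$ and $\tau>0$, there is a scalar SFDE with globally Lipschitz coefficients such that $V=x^2$ satisfies $LV\le-\lambda V$ under \eqref{R}, while the solution with $X_0\equiv1$ grows exponentially almost surely.
\end{cor}
{\bf Proof.}
Take $p=1$. As $\sigma\to\infty$, we have $\nu\to1$ and $\ell\to\infty$, so $\hat\tau\to0$. Choose $\sigma$ with $2e\hat\tau<\tau$, and combine \eqref{neg} with \eqref{low2}. \qed

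\section{The particle systems}\label{S5}
The stability equivalence of \cite[Theorem 4.2]{CLY} lets $N\to\infty$ before $t\to\infty$. Here the number of particles is fixed. Let $B^1,\dots,B^N$ be independent copies of $B$, and consider any continuous adapted solution of
\begin{equation}\label{ps}
\dd X^{k}(t)=f(X^k_t,\rho_t^N)\dd t+g(X^k_t,\rho^N_t)\dd B^k_t+g^0(X_t^k,\rho_t^N)\dd B^0_t,\qquad k=1,\dots,N,
\end{equation}
where $\rho^N_t=\frac1N\sum_k\delta_{X^k_t}$. Put $\mu^N_t=\frac1N\sum_k\delta_{X^k(t)}$. For a function $V=V(\mu)$, define
\begin{align*}
Q_1(\rho)&=\frac12\int\tr\big(\partial_\mu^2V(\rho^0)(\psi(0),\psi(0))g_\psi g_\psi'\big)\rho(\dd\psi),\\
Q_2(\rho)&=\int\big|\partial_\mu V(\rho^0)(\psi(0))g_\psi\big|^2\rho(\dd\psi).
\end{align*}

\begin{thm}\label{part}
Let {\rm Assumption \ref{A}} hold with $p=1$ for a function $V=V(\mu)$ whose derivatives $\partial_\mu V$, $\partial_y\partial_\mu V$, $\partial_\mu^2V$ are jointly continuous everywhere. Suppose that, for some $c,\sigma_1\ge0$, condition \eqref{R} also implies
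$$Q_1(\rho)\le cV(\rho^0),\qquad Q_2(\rho)\le\sigma_1^2V^2(\rho^0).$$
For $N>c/\lambda$ put
$$\kappa^{(N)}=\kappa_1\Big(\lambda-\frac cN,\ \alpha,\ \sqrt{\sigma^2+\frac{\sigma_1^2}N},\ \tau\Big).$$
Then
$$\E V(\mu_t^N)\le e^{-\kappa^{(N)}t}\,\E\max_{-\tau\le\theta\le0}V(\mu^N_\theta),\qquad t\ge0.$$
When $c=\sigma_1^2/4$, this rate is optimal for every $N>c/\lambda$.
\end{thm}
{\bf Proof.}
By \cite[Vol-I, Propositions 5.35 and 5.91]{CD}, the function $v(x_1,\dots,x_N)=V(\frac1N\sum_k\delta_{x_k})$ is of class $C^2$, with
$$\partial_{x_k}v=\frac1N\partial_\mu V(x_k),\qquad\partial^2_{x_kx_j}v=\frac{\mathbf 1_{k=j}}N\partial_y\partial_\mu V(x_k)+\frac1{N^2}\partial^2_\mu V(x_k,x_j).$$
The classical It\^o formula shows that $Z(t)=V(\mu_t^N)$ has the form required in Lemma \ref{abs}, with
$$A=LV(\rho^N_t)+\frac1NQ_1(\rho_t^N),\qquad|\Theta|^2=|HV(\rho_t^N)|^2+\frac1NQ_2(\rho^N_t).$$
Every empirical measure belongs to $\mathcal R$, so the estimate follows from that lemma.

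For the optimality, let $d=1$, $m(\mu)=\int y\,\mu(\dd y)$, $V=m^2$ and $2a=\lambda+\sigma^2/4$. Take
\begin{gather*}
f(\phi,\rho)=-a\phi(0)+n\Big(\alpha^{-1/2}\max_{-\tau\le\theta\le0}|m(\rho^\theta)|-|m(\rho^0)|\Big)_+,\\
g(\phi,\rho)=\frac{\sigma_1}2m(\rho^0),\qquad g^0(\phi,\rho)=\frac\sigma2m(\rho^0).
\end{gather*}
Here $\partial_\mu V=2m$, $\partial_y\partial_\mu V=0$ and $\partial_\mu^2V=2$. Under \eqref{R} we find
$$LV=-\lambda V,\qquad|HV|=\sigma V,\qquad Q_1=\frac{\sigma_1^2}4V,\qquad Q_2=\sigma_1^2V^2.$$
Start all particles from the constant segment $1$ and average \eqref{ps} over $k$. The empirical mean solves \eqref{ext}, for a suitable Brownian motion, with $p=1$ and with $(\lambda,\sigma^2)$ replaced by $(\lambda-\sigma_1^2/(4N),\,\sigma^2+\sigma_1^2/N)$. Theorem \ref{opt} completes the proof. \qed

\begin{remark}\rm
Let $\sigma=0$ and $\sigma_1>0$. The limit equation then has the positive rate $\min\{\lambda,h/\tau\}$ for every delay. By Theorem \ref{crit}(iii), however, $\kappa^{(N)}$ changes sign at a delay that lies, for large $N$, between two constant multiples of $N^{-1}\alpha^{2\lambda N/\sigma_1^2}$. The average of the idiosyncratic noises acts on the finite population as a common noise.
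\end{remark}

\section{The Razumikhin condition in expectation}\label{S6}
This section identifies the scope of the hypothesis of \cite[Theorem 5.1]{CLY}. Let $V\in\tilde C^{2,2,1}$ satisfy \eqref{bounds}, and fix $t>0$, $\lambda>0$ and $\alpha>1$. Call an $\mathcal F_t$-measurable $C$-valued random variable $\phi$ admissible if $\E\|\phi\|^q<\infty$, $\mathcal L^1(\phi)\in\mathcal R$ a.s., and $LV(\phi,\mathcal L^1(\phi),t)$ is integrable. Write
$$V_\phi(\theta)=\E V(\phi(\theta),\mathcal L^1(\phi(\theta)),t+\theta).$$
The condition in expectation at time $t$ requires that, for every admissible $\phi$,
\begin{equation}\label{mean}
V_\phi(\theta)<\alpha V_\phi(0)\ \text{ on }[-\tau,0]\quad\Longrightarrow\quad\E LV(\phi,\mathcal L^1(\phi),t)\le-\lambda V_\phi(0).
\end{equation}
Let $\mathcal R_t$ be the set of $\rho\in\mathcal R\cap\mathcal P_q(C)$ for which $LV(\cdot,\rho,t)$ is $\rho$-integrable. It contains all Dirac measures. For $\rho\in\mathcal R_t$ put
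$$A_\rho=\int LV(\psi,\rho,t)\rho(\dd\psi),\qquad U_\rho(\theta)=\int V(\psi(\theta),\rho^\theta,t+\theta)\rho(\dd\psi).$$
By \eqref{bounds} and dominated convergence, $U_\rho$ is continuous. The next proof is a Lagrange multiplier argument of the kind known in control theory as the S-procedure.

\begin{thm}\label{dual}
Condition \eqref{mean} holds if and only if there is a finite nonnegative Borel measure $\eta$ on $[-\tau,0]$, of total mass $|\eta|$, such that
\begin{equation}\label{lin}
A_\rho\le-(\lambda+\alpha|\eta|)U_\rho(0)+\int_{[-\tau,0]}U_\rho(\theta)\eta(\dd\theta)\qquad\text{for all }\rho\in\mathcal R_t.
\end{equation}
\end{thm}
{\bf Proof.}
If \eqref{lin} holds, substitute $\rho=\mathcal L^1(\phi)$ and take expectations. This gives \eqref{mean}.

Conversely, assume \eqref{mean}. Let $\mathcal K\subset\R\times C([-\tau,0];\R)$ be the convex hull of the points
$$\big(A_\rho+\lambda U_\rho(0),\ \alpha U_\rho(0)-U_\rho(\cdot)\big),\qquad\rho\in\mathcal R_t.$$
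Consider a convex combination of the points associated with $\rho_1,\dots,\rho_j$. Since $t>0$, we can partition $\Omega^0$ into events $E_i$, determined by $B^0_t$, whose probabilities are the weights of the combination. We can also find measurable functions $\phi_i$ of $B_t$ with laws $\rho_i$. Then $\phi=\sum_i\mathbf 1_{E_i}\phi_i$ is admissible, and $\mathcal L^1(\phi)=\rho_i$ on $E_i$. The combination therefore equals
$$\big(\E LV(\phi,\mathcal L^1(\phi),t)+\lambda V_\phi(0),\ \alpha V_\phi(0)-V_\phi(\cdot)\big).$$
By \eqref{mean}, $\mathcal K$ is disjoint from the open convex cone $\{(r,v):r>0,\ \min v>0\}$. The Hahn-Banach and Riesz theorems give $\eta_0\ge0$ and a finite measure $\eta\ge0$, not both zero, such that
\begin{equation}\label{sep}
\eta_0r+\int v\,\dd\eta\le0\qquad\text{for all }(r,v)\in\mathcal K.
\end{equation}

It remains to show that $\eta_0>0$. Put $w(x,s)=V(x,\delta_x,s)$, and let $x_*$ maximize $w(\cdot,t)$ on the closed unit ball. By \eqref{bounds}, $w(x_*,t)>0$ and $w(0,\cdot)=0$. By continuity there is $\epsilon\in(0,\tau)$ such that $w(x,t+\theta)<\alpha w(x_*,t)$ for $|x|\le1$ and $-\epsilon\le\theta\le0$. The Dirac measure at the segment $\theta\mapsto(1+\theta/\epsilon)_+x_*$ thus gives a point of $\mathcal K$ with $\min v>0$. If $\eta_0=0$, this point contradicts \eqref{sep}. Dividing \eqref{sep} by $\eta_0$ yields \eqref{lin}. \qed

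\begin{remark}\rm
Suppose that $V$ does not depend on time, so that one measure $\eta$ serves for all $t$. Let $v(t)=\E V(X(t),\mu_t)$ along a solution with admissible segments and $\dot v=\E LV$, and let $\kappa=\min\{\lambda,h/\tau\}$. By \eqref{lin}, the quantity
$$K(t)=v(t)+\int_{[-\tau,0]}\int_{t+\theta}^te^{\kappa(s-t-\theta)}v(s)\dd s\,\eta(\dd\theta)$$
satisfies $\dot K\le-\lambda v-\kappa(K-v)\le-\kappa K$. Hence the condition in expectation holds only when this particular Lyapunov-Krasovskii functional works. When it does hold, it gives the classical rate without a noise bound, so the two theorems complement each other. For an ordinary SFDE, taking $\rho=\delta_\psi$ in \eqref{lin} shows that the condition of \cite{M} is a linear inequality on single segments.
\end{remark}

\begin{cor}\label{none}
Let $d=1$ and $f(\phi,\rho)=f_1(\phi(0),\rho^0)+b\|\phi\|$ with $b>0$. Let $g$ and $g^0$ depend only on $(\phi(0),\rho^0)$. Then no $V\in\tilde C^{2,2,1}$ satisfying \eqref{bounds} meets \eqref{mean}, whatever $t>0$, $\lambda>0$ and $\alpha>1$ are.
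\end{cor}
{\bf Proof.}
Suppose that \eqref{mean} holds, and let $w(x)=V(x,\delta_x,t)$. By the chain rule,
$$w'(x)=\partial_xV(x,\delta_x,t)+\partial_\mu V(x,\delta_x,t)(x).$$
Hence, for some function $F$,
$$A_{\delta_\psi}=F(\psi(0))+bw'(\psi(0))\|\psi\|,\qquad\psi\in C.$$
Since $w(0)=0<w(1)$, there is $x\in(0,1)$ with $w'(x)>0$. Given $R>1$, choose segments $\psi_k$ that vanish outside $[-\tau/k,0]$ and satisfy $\psi_k(0)=x$ and $\|\psi_k\|=R$. Insert $\delta_{\psi_k}$ into \eqref{lin} and let $k\to\infty$. Dominated convergence gives
$$F(x)+bw'(x)R\le\big(-\lambda-\alpha|\eta|+\eta(\{0\})\big)w(x)\le0.$$
This is false for large $R$. \qed

\section{Example}\label{S7}
The following variant of \cite[Example 6.1]{CLY} illustrates Theorem \ref{main} and Corollary \ref{none}.

\begin{expl}\rm
Let $\tau=1/4$, and consider the scalar equation
\begin{equation}\label{ex}
\dd y(t)=\Big(-2y(t)-3y^3(t)+\frac14\|y_t\|+\frac12\E^1y(t)\Big)\dd t+\frac12y(t)\dd B_t+\frac12y(t)\dd B_t^0
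\end{equation}
with bounded initial data $\varsigma$. It satisfies Assumptions 1--3 of \cite{CLY} and so has a unique solution. By Corollary \ref{none}, the criterion in expectation fails for every Lyapunov function satisfying \eqref{bounds}.

Take $V=x^2$, $p=1$ and $\alpha=9$. Then $|HV|^2=2V^2$, and \eqref{R} means that $\|\phi\|<3|\phi(0)|$. Under this condition the Young inequality gives
$$LV\le\Big(-4+\frac32+\frac12+\frac12\Big)|\phi(0)|^2+\frac12\int z^2\rho^0(\dd z).$$
Theorem \ref{main}(iii) therefore applies with $\lambda=3/2$, $\sigma^2=2$ and $\beta=1/2$. Here $\ell=5/2$, and \eqref{explicit} with $\gamma=1$ yields
$$\kappa_1\ge1-\frac{9/2}{27e^{-3/8}-1}>0.74.$$
Thus \eqref{ex} is exponentially stable in mean square, with $\E|y(t)|^2\le\E\|\varsigma\|^2e^{-0.24t}$.
\end{expl}

\section{Conclusions}\label{S8}
Razumikhin's condition can be imposed along the paths of an MV-SFDE with common noise, provided that the relative noise intensity of the Lyapunov function is bounded on the same set of segments. The optimal rate is then the constant $\kappa_p$ of \eqref{rate}, for all parameter values. Under the additional bounds of Theorem \ref{part}, the same rate function controls particle systems of fixed size. The condition in expectation, by contrast, is equivalent to a linear inequality, and it misses equations that the pathwise theorem covers. We have not obtained a closed formula for $\kappa_p$ when $\sigma>0$, nor decided stability at the critical delay itself, and we do not claim that the loss $\beta$ in Theorem \ref{main}(iii) is optimal.

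\end{document}
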